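# Finite-Time State Regulation of Unknown Passive Systems of Finite Type with a Single Multivalued Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivalued passive control is known to place the output of an uncertain, strictly passive linear system at its set-point in finite time. We construct one passive controller, depending only on the set-point, that brings the *whole state* of an unknown *nonlinear* plant to equilibrium in finite time, from every initial condition. The order and the feedthrough of the plant are arbitrary, and disturbances are constant. The plant must be smooth, passive and detectable about the unknown equilibrium, and deliver power there. With an input integrator added, it must be of finite type, that is, controllable and observable to some finite order.

Without passivity, the same mechanism gives one output feedback that locally stabilizes, in finite time, every smooth control-affine system of finite type with given numbers of inputs and outputs. The controller makes infinitely many updates in finite time and is not monotone. We prove that no incrementally passive controller can replace it.

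## 1 Introduction

Passivity makes it possible to regulate a system without modelling it. A resistor or a passive internal model removes the excess energy whatever the parameters may be [2, 11, 15], but it does so only asymptotically.

Designs that reach the equilibrium in finite time use more information. They rely on a model [20], on a known triangular or mechanical structure [9, 19], or on a known relative degree, in which case they act on the output and its derivatives [14]. Coron's theorems [3, 4] give local finite-time stabilization by state or output feedback under general controllability and observability hypotheses, with a feedback built from the model. Mårtensson's universal stabilizer [16] needs no model, but it concerns linear plants and asymptotic convergence.

Multivalued controls close part of this gap. Miranda and Castaños [17] showed that a passive maximal monotone law, independent of the plant, regulates the output of a strictly passive linear system in finite time, under a power condition and a bound on the disturbance. Their closed loop is a Lipschitz differential equation, so the internal transient continues after the output has settled. They leave open plants without invertible feedthrough and nonlinear port-Hamiltonian plants. Their result also raises a more basic question: can a passive controller that knows nothing about the plant end the transient altogether?

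We answer this question affirmatively for constant disturbances and smooth plants of finite type. Finite type is a local controllability and observability condition that does not require a controllable linearization. The results are as follows.

- One output feedback locally stabilizes, in finite time, every control-affine system of finite type with given numbers of inputs and outputs (Theorem 1). It uses no model, order, relative degree or bounds.
- One passive multivalued controller gives global finite-time regulation of the state, under passivity, detectability, finite type and the power condition of [17] (Theorem 2). The plant may be nonlinear and its feedthrough may vanish. A variant covers plants without sources, including lossless ones (Theorem 3).
- Monotonicity has to be given up. Every incrementally passive controller fails on generic nonlinear perturbations of every plant of [17] of order at least two (Theorem 4).
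- For real-analytic systems, a second, non-constructive feedback achieves local finite-time stabilization whenever any output feedback does (Theorem 5).

Several ingredients are known. We use the Chen–Fliess expansion [6], whose coefficients are estimated for control purposes in [7]. Our test signal is a finite-order relative of Sussmann's universal inputs [18]. Repeated steering with a truncated model appears in [12], and splitting a time interval into shrinking stages is familiar from [13]. The point here is that a model estimated afresh at each stage is accurate enough for the stages to have finite total length.

Section 2 states the problem and defines the controller. Section 3 proves finite-time regulation, and Section 4 examines its limits. Section 5 discusses implementation and examples, and Section 6 concludes.

### 1.1 Notation and background

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. The normal cone of a closed convex set $S$ at $s\in S$ is
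$$N_S(s)=\{u:\langle u,s'-s\rangle\le0\text{ for all }s'\in S\}.$$
It is empty for $s\notin S$.

Local statements concern systems
$$\dot\xi=X_0(\xi)+\sum_{j=1}^m w_jX_j(\xi),\qquad z=g(\xi)\in\mathbb R^p,\tag{1.1}$$
which are smooth near the origin and satisfy $X_0(0)=0$, $g(0)=0$. Vector fields act on functions as Lie derivatives. Put $w_0\equiv1$. For a word $I=i_1\cdots i_r$ in the letters $0,\dots,m$, write $|I|=r$ and
$$X_I=X_{i_1}\cdots X_{i_r},\qquad c_I=X_Ig,\qquad E_I(t;w)=\int_{0<s_1<\dots<s_r<t}w_{i_1}(s_1)\cdots w_{i_r}(s_r)\,ds .$$
For the empty word, $X_I$ is the identity and $E_I=1$. The word $I0^i$ is $I$ followed by $i$ zeros.

Repeated use of the fundamental theorem of calculus gives, for smooth $\phi$,
$$\phi(\xi(t))=\sum_{|I|\le K}(X_I\phi)(\xi(0))\,E_I(t;w)+O(t^{K+1}).\tag{1.2}$$
The remainder is uniform over inputs with $|w|\le1$ and trajectories in a fixed compact set.

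An *output feedback* is a causal map from continuous signals $z$ to locally bounded measurable signals $w$. It *locally stabilizes (1.1) in finite time* if, for each $r>0$, the following holds for all sufficiently small $\xi(0)$. A closed-loop solution exists, and every maximal one is defined for all $t\ge0$, satisfies $|\xi|,|w|\le r$, and has $\xi=0$, $w=0$ after a finite time.

## 2 The state regulation problem

Consider the smooth plant
$$\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m,\tag{2.1}$$
where $\langle u,y\rangle$ is the power delivered to the controller. Constant sources and disturbances, matched or not, are included in $f$ and $h$.

Given a set-point $y_d$, suppose that $f(x_*,u_*)=0$ and $h(x_*,u_*)=y_d$. The problem is to obtain $(x,u,y)=(x_*,u_*,y_d)$ after a finite time, without knowing $n$, $f$, $h$, $x_*$ or $u_*$.

**Assumption 1.** There are a proper $C^1$ function $H$, positive except for $H(x_*)=0$, and a continuous $\rho\ge0$ such that
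$$\langle\nabla H(x),f(x,u)\rangle\le-\langle u-u_*,h(x,u)-y_d\rangle-\rho(x,u).\tag{2.2}$$
Every bounded trajectory $(x,u)$ with Lipschitz $u$ and $\rho\equiv0$ tends to $(x_*,u_*)$.

This is passivity about the equilibrium [11], together with detectability. Incremental passivity is not required.

**Assumption 2.** $\langle u_*,y_d\rangle>0$.

The last assumption uses the following notion.

**Definition.** System (1.1) is of *finite type* if there is an integer $q\ge2$ such that:

- **(C)** for all small $\tau>0$, every state with $|\xi|\le\tau^q$ can be steered to $0$ in time $\tau$ by a measurable input with $|w|\le\tau$;
- **(O)** $\sum_{i=0}^q|X_0^ig(\xi)|\ge|\xi|^q$ near the origin.

Both properties persist when $q$ is increased. Property (C) is small-time null controllability with a polynomial rate, a growth condition of the kind studied in [10].

**Assumption 3.** The system with state $\xi=(x-x_*,u-u_*)$, input $\dot u$ and output $z=y-y_d$ is of finite type.

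**Lemma 1.** (a) *If the linearization of (1.1) is controllable and observable, then (1.1) is of finite type.*

(b) *If $p=m$, finite type is preserved when the input $w$ is replaced by $z-w$.*

*Proof.* (a) For large $q$, the map $\xi\mapsto(X_0^ig(\xi))_{i\le q}$ has injective differential at $0$. This gives (O).

The controllability Gramian on $[0,\theta]$ is analytic in $\theta$ and invertible for $\theta>0$. Its inverse is therefore $O(\theta^{-\ell})$ for some integer $\ell\ge1$, and the linearization is steered from $\xi$ to $0$ in time $\theta$ by an input of size $O(\theta^{-\ell}|\xi|)$.

Let $M=2\ell+1$ and $|\xi|\le\theta^M$, with $\theta$ small. This input is then bounded by $\theta$. It takes (1.1) to a state of size $O(\theta^{-2\ell}|\xi|^2)=O(\theta^{M+1})$, which is at most $(\theta/2)^M$. Using $\theta=\tau/2,\tau/4,\dots$ in succession proves (C) with $q=M+1$.

(b) If $|\xi|\le\tau^{q+1}$ and $\tau$ is small, apply (C) with $\tau/2$. Along the resulting trajectory $z=O(\tau^2)$, so the new input is bounded by $\tau$.

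Let $\tilde X_0=X_0+\sum_jg_jX_j$ be the new drift. By induction, $\tilde X_0^ig-X_0^ig$ is a combination, with smooth coefficients, of the components of $X_0^lg$ with $l<i$. This triangular relation makes the two sums in (O) comparable. Increasing $q$ absorbs the constant. ∎

*Remark 1.* The plants of [17] with a constant disturbance $v$ are
$$\dot x=Ax-Bu+B_{\rm v}v,\qquad y=Cx-Du.\tag{2.3}$$
Their strict passivity means that, for some $P=P^\top>0$ and $a>0$,
$$\langle Px,Ax-Bu\rangle+\langle u,Cx-Du\rangle\le-2a(|x|^2+|u|^2)\quad\text{for all }x,u.\tag{2.4}$$
This makes $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ invertible and gives Assumption 1. Assumption 2 is the condition on the equilibrium in [17, Theorem 1] for $\varphi=0$. By the Hautus test and Lemma 1, Assumption 3 holds for any plant whose linearization is minimal and has this block matrix invertible.

*Remark 2.* These assumptions are close to necessary. A passive controller keeps $\int_0^t\langle u,y\rangle$ bounded below, so regulation forces $\langle u_*,y_d\rangle\ge0$. For (2.3), finite-time regulation from all initial states also forces minimality. Indeed, a nonzero uncontrollable mode never vanishes. Two initial states that differ by a nonzero unobservable vector admit the same port signals, and their trajectories never meet.

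### 2.1 Multivalued control law

The controller is
$$\dot u=y-s,\qquad u\in N_{S(t)}(s),\qquad S(t)=\operatorname{conv}\{0,\;y_d+w(t)\}.\tag{2.5}$$
It is the normal-cone law of [17] in series with a unit inductor, with the end of the segment displaced by a small dither $w$. Explicitly, $s=\lambda(y_d+w)$, where $\lambda=1$ if $\langle u,y_d+w\rangle>0$, $\lambda=0$ if this product is negative, and $\lambda\in[0,1]$ otherwise.

Since $0\in S(t)$, we have $\langle u,s\rangle\ge0$ and hence
$$\frac{d}{dt}\tfrac12|u|^2\le\langle u,y\rangle .$$
The controller is thus passive however $w$ is chosen, and $u$ is continuous. One may take $u(0)=0$.

### 2.2 Choice of the dither

The plant cannot be reset between experiments. The next lemma shows that one experiment determines all coefficients up to a given order.

**Lemma 2.** *For each $k\ge1$ there are a step function $\pi_k:[0,1]\to\mathbb R^m$ with $|\pi_k|\le1$, and times $t_l\in[0,1]$, such that the matrix $[E_I(t_l;\pi_k)]_{l,\,|I|\le2k}$ is square and invertible.*

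*Proof.* Let $\mathcal A$ be the algebra of noncommutative polynomials in $e_0,\dots,e_m$, truncated above degree $2k$. The element $E(t)=\sum_{|I|\le 2k}E_I(t;w)\,e_{i_1}\cdots e_{i_r}$ solves
$$\dot E=E\,\Big(e_0+\sum_jw_je_j\Big),\qquad E(0)=1.$$

Use step inputs whose values are zero or standard basis vectors. The final values of $E$ form the semigroup $\mathcal G$ generated by $\exp(te_0)$ and $\exp(t(e_0+e_j))$, $t\ge0$. Its linear span is a closed subalgebra containing $1$. Differentiation at $t=0$ shows that it contains $e_0$ and each $e_0+e_j$. It therefore equals $\mathcal A$.

Suppose an input has been chosen on $[0,T]$ and the values $E(t)$, $t\le T$, span a proper subspace. Since $E(T)$ is invertible, $E(T)\mathcal G$ spans $\mathcal A$. Some continuation of the input thus leaves that subspace. After finitely many continuations, the values of $E$ contain a basis. Rescaling time to $[0,1]$ multiplies each column of the matrix by a nonzero number. ∎

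For each $k$ and $0<\tau\le1/4$, fix a finite ordered list $\mathcal W(k,\tau)$ of step inputs on $[0,\tau]$ bounded by $\tau$. We require that each measurable $w$ with $|w|\le\tau$ have a $\bar w$ in the list with
$$|E_I(\tau;w)-E_I(\tau;\bar w)|\le\tau^k\qquad(|I|\le k).\tag{2.6}$$
Such a list exists because these finitely many integrals are bounded and depend continuously on $w$ in $L^1$.

**Stages.** A *stage* $(k,\tau)$ has two steps. In each, time is counted from the start of the step.

1. Put $\sigma=\tau^{3k}$. Apply the probe $w(t)=\tau\pi_k(t/\sigma)$ for a time $\sigma$, and solve the linear equations
$$z(\sigma t_l)=\sum_{|I|\le2k}\hat c_I\,E_I(\sigma t_l;w)\tag{2.7}$$
for the vectors $\hat c_I\in\mathbb R^p$.
2. Apply, for a time $\tau$, the first member of $\mathcal W(k,\tau)$ that minimizes
$$\hat Q(w)=\sum_{i=0}^k\Big|\sum_{|I|\le k}\hat c_{I0^i}\,E_I(\tau;w)\Big|.$$

The matrix of (2.7) is that of Lemma 2 with column $I$ multiplied by $\sigma^{|I|}\tau^{n(I)}$, where $n(I)$ counts the nonzero letters. It is therefore invertible. The cost $\hat Q$ predicts the size of the unforced output and its derivatives at the end of the stage.

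**Attempts.** An *attempt* $(k,\tau)$ runs the stages $(k,\tau),(k,\tau/2),(k,\tau/4),\dots$ consecutively. They last at most $4\tau\le1$ in total. The attempt is completed to unit length with $w=0$.

**The supervisor.** Fix $\beta\in(0,1/2]$. Let $(k_j)_{j\ge1}$ be the sequence $1;\,1,2;\,1,2,3;\dots$, which takes every positive integer value infinitely often. Start with $j=1$ and repeat the following.

*Listen* for one time unit with $w=0$, and let $\mu$ be the $L^2$ norm of $z$ on that interval. Put $\tau=\mu^{1/k_j}$. If
$$0<\tau\le2^{-j}\beta,\tag{2.8}$$
run the attempt $(k_j,\tau)$ and increase $j$ by one. In either case, return to listening.

The supervisor is an output feedback that depends only on $m$, $p$ and the arbitrary number $\beta$. For every signal $z$, it gives $|w|\le2^{-j}\beta$ during attempt $j$, and so $\|w\|_{L^1}\le\beta$. In (2.5) it is driven by $z=y-y_d$.

### 2.3 Well-posedness

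Suppose Assumptions 1 and 2 hold, and put $V=H(x)+\frac12|u-u_*|^2$. From (2.2) and (2.5),
$$\dot V\le-\rho+\langle u,y_d-s\rangle-\langle u_*,y_d-s\rangle.$$
The normal cone gives $\langle u,y_d-s\rangle\le|u||w|$. The last term equals $-(1-\lambda)\langle u_*,y_d\rangle+\lambda\langle u_*,w\rangle$. Hence, for some constant $L>0$,
$$\dot V\le-\rho+L(1+V)|w|.\tag{2.9}$$
In particular, $W=\log(1+V)$ satisfies
$$W(t')\le W(t)+L\int_t^{t'}|w|\qquad(t\le t').\tag{2.10}$$

Now take two solutions, with dithers $w$ and $\bar w$. Each point of one segment is within $|w-\bar w|$ of the other segment, so
$$\langle u-\bar u,s-\bar s\rangle\ge-(|u|+|\bar u|)\,|w-\bar w|.$$
On any compact set of states it follows that
$$\frac d{dt}|\xi-\bar\xi|^2\le L'\big(|\xi-\bar\xi|^2+|w-\bar w|\big).\tag{2.11}$$

On an interval where $w$ is constant, the closed loop is an upper semicontinuous differential inclusion with compact convex values, so it has local solutions [5]. They are unique by (2.11) and bounded by (2.10). The dither on each such interval is fixed by earlier measurements, so the solution is built interval by interval. Its velocity is bounded, hence it has a limit where the stages accumulate and continues from there. The closed loop thus has a unique solution on $[0,\infty)$.

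## 3 Finite-time regulation of the whole state

The central estimate says that each stage leaves an error that can be handled in half the time.

**Lemma 3.** *Let (1.1) be of finite type with exponent $q$, and fix $k>q(q+1)$. For all sufficiently small $\tau$, a stage $(k,\tau)$ that starts at $|\xi|\le\tau^{q+1}$ ends at a state with $|\xi^+|\le(\tau/2)^{q+1}$. This remains true if the samples in (2.7) have errors of size at most $\sigma^{2k+1}$.*

*Proof.* Constants may depend on the system and on $k$, but not on $\tau$. All trajectories considered stay within $O(\tau^2)$ of the origin.

By (1.2), the true coefficients $c_I(\xi)$ satisfy (2.7) up to $O(\sigma^{2k+1})$. The column factors $\sigma^{|I|}\tau^{n(I)}$ are at least $\sigma^{2k}\tau^{2k}$. Therefore
$$\hat c_I-c_I(\xi)=O(\sigma\tau^{-2k})=O(\tau^k)\qquad(|I|\le2k).\tag{3.1}$$
The state after the probe is $\xi'=\xi+O(\sigma)$. Thus (3.1) also holds with $\xi'$ in place of $\xi$, and $|\xi'|\le\tau^q$.

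Put $Q=\sum_{i=0}^k|X_0^ig|$. Let $\xi^w$ be the state reached from $\xi'$ at time $\tau$ under an input with $|w|\le\tau$. Applying (1.2) to each $X_0^ig$ and using (3.1) gives, uniformly in $w$,
$$\hat Q(w)=Q(\xi^w)+O(\tau^k).\tag{3.2}$$

By (C), some such input $w^*$ has $\xi^{w^*}=0$. Since $Q(0)=0$, we get $\hat Q(w^*)=O(\tau^k)$. The $\hat c_I$ are bounded, so by (2.6) the minimum of $\hat Q$ over the list is also $O(\tau^k)$. Then (O) and (3.2) yield
$$|\xi^+|^q\le Q(\xi^+)=O(\tau^k).$$
The claim follows because $k/q>q+1$. ∎

Next we show that listening supplies the starting condition of Lemma 3.

**Lemma 4.** *Let (1.1) be of finite type with exponent $q$, and put $k_*=q(q+2)^2$. There are a ball $\mathcal U$ about $0$ and a number $\tau_*>0$ with the following property. Suppose the state stays in $\mathcal U$ during a listening interval.*

(a) *If $\mu=0$, the state is zero.*

(b) *If an attempt $(k_*,\tau)$ with $\tau\le\tau_*$ follows, that attempt ends at zero.*

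*In both cases $\xi$ and $w$ remain zero afterwards.*

*Proof.* Take a small closed ball $\mathcal U$ on which (O) holds. While listening, $z^{(i)}=X_0^ig(\xi(t))$, which proves (a).

For (b), let $\xi$ be the state at the end of the interval. On the last subinterval of length $\theta\le1$, the output differs by $O(\theta^{q+1})$ from its Taylor polynomial of degree $q$ at the right endpoint. The root mean square of $z$ there is at most $\mu\theta^{-1/2}$. Equivalence of norms on polynomials of degree at most $q$ gives
$$\theta^q\sum_{i=0}^q|X_0^ig(\xi)|=O(\mu\theta^{-1/2}+\theta^{q+1}).$$
Choose $\theta=\mu^{1/(q+2)}=\tau^{q(q+2)}$. Then (O) gives $|\xi|^q=O(\theta)$, so $|\xi|=O(\tau^{q+2})$. For small $\tau$ we have $|\xi|\le\tau^{q+1}$.

By Lemma 3, the state after $i$ stages has norm at most $(2^{-i}\tau)^{q+1}$. By continuity it is zero when the stages accumulate. From then on $z=0$, and test (2.8) is never passed again. ∎

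**Theorem 1.** *The supervisor locally stabilizes in finite time every smooth system (1.1) of finite type with $m$ inputs and $p$ outputs. For each such system, the settling time is bounded near the origin.*

*Proof.* Let $J$ be the first index with $k_J=k_*$. Near the origin $|\dot\xi|=O(|\xi|+|w|)$. On a listening interval starting at $\xi_0$, both $\sup|\xi|$ and $\mu$ are therefore $O(|\xi_0|)$. On attempt $j$ starting at $\xi_0$, we have $|w|\le\mu^{1/k_j}$ and $\sup|\xi|=O(|\xi_0|+\mu^{1/k_j})$.

At most $J$ attempts fit in $[0,2J]$. Induction over the unit intervals shows that $\xi$, $w$ and all values of $\mu$ on $[0,2J]$ tend to zero uniformly as $\xi(0)\to0$.

So for small $\xi(0)$, each listening interval in $[0,2J]$ either has $\mu=0$ or passes (2.8). In the first case Lemma 4(a) applies. If that case never occurs, attempt $J$ ends at time $2J$ and Lemma 4(b) applies. ∎

Passivity makes the result global, because unsuccessful attempts add only a summable amount of energy.

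**Theorem 2 (Main result).** *Let the smooth plant (2.1) satisfy Assumptions 1–3. Connect it to the passive controller (2.5), with $w$ generated by the supervisor. Then for every $(x(0),u(0))$ there is $T<\infty$ such that*
$$x(t)=x_*,\qquad u(t)=u_*,\qquad y(t)=y_d,\qquad w(t)=0\qquad(t\ge T).$$
*The time $T$ is bounded on bounded sets of initial conditions, and $(x_*,u_*)$ is Lyapunov stable.*

*Proof.* *Step 1: the loop near the equilibrium.* By Assumption 2, $\langle u,y_d+w\rangle>0$ when $\xi$ and $w$ are small. There $s=y_d+w$, and so $\dot u=z-w$. By Assumption 3 and Lemma 1(b), the loop is locally a smooth system of finite type. Theorem 1 gives stability. Take $k_*$, $\mathcal U$ and $\tau_*$ from Lemma 4, with $\mathcal U$ and $\tau_*$ small enough for this local description to apply.

*Step 2: the loop without dither.* For $w=0$, (2.11) shows that the solutions form a continuous semiflow. By (2.9) they are bounded and $V$ is nonincreasing. Along a solution in an $\omega$-limit set, $V$ is constant, so $\rho\equiv0$. By Assumption 1 that solution tends to the equilibrium, and the constant is zero.

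Thus $V$ decreases to zero along every solution without dither. By Dini's theorem the convergence is uniform on compact sets of initial states.

*Step 3: a fixed attempt succeeds.* Fix a bounded set of initial conditions. By (2.10), all its closed-loop trajectories remain in one compact sublevel set $K$ of $W$. Choose $\varepsilon>0$ with $\{W\le3\varepsilon\}\subset\mathcal U$. By Step 2, there is $T_1$ such that solutions without dither starting in $K$ have $W\le\varepsilon$ at time $T_1$.

By (2.11), there is $\delta\in(0,\varepsilon/L]$ with the following property. If the dither from some instant onward has $L^1$ norm at most $\delta$, then $W\le2\varepsilon$ a time $T_1$ later. By (2.10), the state then stays in $\mathcal U$ forever.

Choose $j_1$ with $2^{-j_1}\le\delta$. Then choose $J$ such that
$$J>j_1+T_1+1,\qquad k_J=k_*,\qquad 2^{-J}\le\tau_*.$$
The dither after attempt $j_1$ has $L^1$ norm at most $\delta$, and each attempt lasts one time unit. Hence, if attempt $J$ takes place, the state lies in $\mathcal U$ throughout the preceding listening interval. By Lemma 4(b), that attempt ends at the equilibrium.

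*Step 4: waiting times are bounded.* While the supervisor waits for an attempt $j\le J$, the dither is zero. By Step 2, within a time $T_2$ depending only on $K$, $J$ and $\beta$, either the attempt has started or a listening interval has been completed with the state in $\mathcal U$ and $\mu\le(2^{-j}\beta)^{k_j}$. If $\mu=0$, Lemma 4(a) applies. Otherwise the attempt starts.

The equilibrium is therefore reached by time $J(T_2+1)$, and by Lemma 4 it is never left. ∎

*Remark 3.* Consider a plant (2.3)–(2.4) satisfying Assumption 2. By Remarks 1 and 2, this one controller regulates its state in finite time from every initial condition if and only if some controller at the same port does. Both happen exactly when the plant is minimal.

For a plant without sources the equilibrium power is zero, and Assumption 2 fails. The controller can instead pay for the dither with energy it has already absorbed, by bookkeeping of the kind used in [8].

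**Theorem 3.** *Let the smooth plant $\dot x=f(x)-G(x)u$, $y=h(x)$, with $f(0)=0$ and $h(0)=0$, be of finite type. Suppose that $\dot H\le-\langle u,y\rangle$ for a proper, positive definite $C^1$ function $H$, and that $u\equiv0$, $y\equiv0$ imply $x\to0$. Put $u=y-w$, where $w$ is generated by the supervisor with $z=y$ and with $\beta$ in (2.8) replaced by*
$$\beta(t)=\tfrac12\min\{1,\|y\|_{L^2[0,t]}\}.$$
*This controller satisfies $\int_0^t\langle u,y\rangle\ge\frac12\int_0^t|y|^2$ for every continuous signal $y$. From every initial state, $H(x(t))\le H(x(0))$, and $x$ and $u$ vanish after a finite time.*

*Proof.* Since $\beta(t)$ is nondecreasing,
$$\int_0^t|w|^2\le\sum_{j\ge1}4^{-j}\beta(t)^2\le\frac1{12}\int_0^t|y|^2 .$$
The Cauchy–Schwarz inequality gives the passivity estimate, and with it the bound on $H$.

The loop is of finite type by Lemma 1(b). Also $\dot H\le-|y|^2+|y||w|\le|w|$, so (2.10) holds with $V=H$. Smoothness gives (2.11). For $w=0$, solutions in an $\omega$-limit set have $u=y=0$. Steps 2 and 3 of the preceding proof therefore apply.

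Suppose the supervisor waits forever for some attempt. Then $x\to0$ and $\mu\to0$. If $\mu$ were positive on all late listening intervals, $\beta(t)$ would eventually be bounded below by a positive number, and (2.8) would be passed. So $\mu=0$ on an interval spent in $\mathcal U$, and Lemma 4(a) applies. If the supervisor never waits forever, attempt $J$ takes place and succeeds. ∎

## 4 Limits of finite-time regulation

### 4.1 Monotone controllers

Regard a controller, with its initial state fixed, as a set of pairs $(u,y)$ of locally square integrable signals. It is *incrementally passive* if any two of its pairs satisfy
$$\int_0^t\langle u-u',y-y'\rangle\ge0\qquad\text{for all }t\ge0.$$
This includes all maximal monotone laws, even time-varying ones, and their interconnections with linear passive systems of any order. It also includes (2.5) when $w$ is prescribed in advance.

Take a plant (2.3)–(2.4) and shift $(x_*,u_*,y_d)$ to zero, which does not affect incremental passivity. Perturb it to
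$$\dot x=Ax+\psi(x)-Bu,\qquad y=Cx-Du.\tag{4.1}$$
Let $\Psi$ be the set of smooth $\psi$ whose derivatives of all orders $\ge0$ are bounded and vanish at $0$, and which satisfy $\|P\|\sup\|\partial\psi/\partial x\|<a$. It is an open subset of a Fréchet space, hence a Baire space.

Every plant (4.1) satisfies Assumption 1 and has the same equilibrium and linearization. So Theorem 2 covers all of them when (2.3) is minimal and satisfies Assumption 2.

**Theorem 4.** *Let $n\ge2$ and $x(0)\ne0$. Suppose an incrementally passive controller admits, for each $\psi\in\Psi$, a closed-loop solution with (4.1) on $[0,\infty)$ from this initial state. Then for a residual set of $\psi\in\Psi$, the state never reaches $0$.*

*Proof.* Let $x,x'$ be solutions for $\psi,\psi'$, write $\Delta$ for differences, and put $d(t)=(\psi-\psi')(x(t))$. By (2.4),
$$\frac d{dt}\tfrac12\langle P\Delta x,\Delta x\rangle\le-\langle\Delta u,\Delta y\rangle-a|\Delta u|^2+\|P\|\,|\Delta x|\,|d|.$$
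Integrating and using incremental passivity gives
$$\sup_{[0,t]}|\Delta x|+\|\Delta u\|_{L^2[0,t]}\le L\int_0^t|d|,\tag{4.2}$$
with $L$ depending only on the linear plant, $P$ and $a$. Solutions are thus unique and depend continuously on $\psi$.

If $d=0$ on $[0,t_0]$, then $\Delta x$ and $\Delta u$ vanish there. Integrate the equation for $\Delta x$ from $t_0$, and apply (4.2) and the Cauchy–Schwarz inequality. This gives $c>0$, independent of $\psi$, $\psi'$ and $t_0$, such that
$$\Big|\Delta x(t)-\int_0^td\,\Big|\le\frac12\int_0^t|d|\qquad(t\le t_0+2c).\tag{4.3}$$

Let $T(\psi)\in(0,\infty]$ be the first time at which $x=0$. We claim that if $T=T(\psi)$ is finite, arbitrarily small perturbations of $\psi$ increase it beyond $T+c$.

Put $t_0=\max\{0,T-c\}$ and $b=\min_{[0,t_0]}|x|>0$. Choose $t_0<t_1<t_2<T$ with $|x(t_1)|<b$. Take a smooth scalar $\chi\ge0$, compactly supported in $\{0<|x|<b\}$, with $\chi(x(t_1))>0$. Let $x_e$ be the solution for $\psi+\chi e$, where $e$ ranges over a small closed ball about $0$ in $\mathbb R^n$. By (4.2), the ball can be chosen so that, for some $m_0>0$,
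$$\chi(x_e)=0\ \text{ on }[0,t_0],\qquad x_e\ne0\ \text{ on }[0,t_2],\qquad\int_0^{t_2}\chi(x_e)\ge m_0.$$
For two parameters $e,e'$, the forcing $d=\chi(x_e)(e-e')$ has constant direction. Hence (4.3) implies
$$|x_e(t)-x_{e'}(t)|\ge\tfrac12m_0|e-e'|\qquad(t_2\le t\le T+c).\tag{4.4}$$

By (4.1) and (4.2), the map $e\mapsto\dot x_e$ is continuous into $L^2[0,T+c]$, so its image is compact. The functions $|\dot x_e|^2$ are therefore uniformly integrable. It follows that $x_e$ varies by $o(\sqrt\ell)$ on intervals of length $\ell$, uniformly in $e$.

Divide $[t_2,T+c]$ into $M$ equal intervals. If $x_e(t)=0$ and $x_{e'}(t')=0$ with $t,t'$ in the same interval, then (4.4) gives
$$\tfrac12m_0|e-e'|\le|x_{e'}(t)-x_{e'}(t')|=o(M^{-1/2}).$$
So the parameters for which $x_e$ vanishes by time $T+c$ are covered by $M$ sets of diameter $o(M^{-1/2})$. Since $n\ge2$, they form a null set. This proves the claim.

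Each set $\{\psi:T(\psi)\le R\}$ is closed by (4.2). Applying the claim finitely many times shows that it has empty interior. The union of these sets over integers $R$ is therefore meagre. ∎

### 4.2 Analytic systems

For analytic systems the polynomial rate in (C) can be dropped, at the price of a non-constructive feedback.

**Theorem 5.** *There is an output feedback $\mathcal K$, depending only on $m$ and $p$, such that the following are equivalent for every real-analytic system (1.1).*

(i) *Some output feedback locally stabilizes it in finite time.*

(ii) *For each $r>0$, all states near $0$ can be steered to $0$ in finite time with $|\xi|,|w|\le r$. Moreover, $0$ is an isolated common zero of the functions $X_0^ig$, $i\ge0$.*

(iii) *$\mathcal K$ locally stabilizes it in finite time.*

*Proof.* Clearly (iii) implies (i). Assume (i). The steering property is immediate. The solution from $0$ vanishes identically, so the feedback answers $z=0$ with $w=0$. If all $X_0^ig$ vanish at a small $\xi\ne0$, the unforced output from $\xi$ is zero by analyticity. The unforced trajectory is then a closed-loop solution that never reaches $0$, a contradiction. This proves (ii).

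To construct $\mathcal K$ we use a standard fact [6]: if two analytic systems have the same coefficients $c_I$ at their initial states, these coefficients keep agreeing under any common bounded input, as long as both solutions exist. To see this, consider the differences $c_I-\tilde c_I$ on the product system. Rings of analytic germs are Noetherian, so near any point finitely many differences generate the others, and by the Leibniz rule they do so on one neighbourhood. These generators obey a homogeneous linear differential equation along solutions. The set of times at which all differences vanish is thus both open and closed.

The feedback $\mathcal K$ listens for one time unit. If $0<\mu\le1/2$, it applies consecutively the probes of the stages $(k_j,2^{-j}\mu)$, $j\ge1$, omitting the steering steps. These end in finite time at a state $\xi'$. Estimate (3.1) holds uniformly in a neighbourhood of $0$. Taking limits along the indices with a fixed value of $k_j$ therefore determines every $c_I(\xi')$.

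Call a bounded input on a finite interval *admissible* if it drives some analytic system from a state with these coefficients to a state where all $X_0^ig$ vanish. Its cost is $\max\{\|w\|_\infty,\|z\|_\infty\}$. The feedback applies an admissible input whose cost is within $\mu$ of the infimum, and then sets $w=0$. Whenever a step of this description is undefined, it sets $w=0$ from then on.

Assume (ii). Take $r$ so small that the system is analytic on $|\xi|\le r$ and $0$ is the only common zero there. Choose $\theta>0$ so that solutions in this ball with $|w|\le1$ move by less than $r/4$ in time $\theta$. By compactness there is $\varepsilon\in(0,\min\{r,1\})$ such that no solution segment of duration $\theta$ ending on $|\xi|=r/2$ has $|w|,|z|\le\varepsilon$ throughout. Otherwise a limit of such segments would be unforced with zero output.

Let $\xi(0)$ be small. If $\mu=0$, the state is zero. If not, the probes are small and $|\xi|\le r/4$ until they end, with $\xi'\to0$ as $\xi(0)\to0$. By (ii), the true system supplies an admissible input of small cost, so the chosen input has cost at most $\varepsilon$. The true output agrees with that of the model used, so the state cannot reach $|\xi|=r/2$. At the end all $X_0^ig$ vanish, and the state is $0$. This proves (iii). ∎

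## 5 Implementation issues and examples

### 5.1 Finite precision

Each stage of the supervisor uses finitely many samples, one linear solve and one finite search. An attempt contains infinitely many stages, and the memory required grows with $k$.

Exact measurements are needed only for exact convergence. Put $\gamma=3k(2k+1)$. Suppose an attempt $(k,\tau)$ starts under the hypotheses of Lemma 3 and its samples have errors at most $\eta$, where $0<\eta\le\tau^\gamma$. The lemma applies until the stage parameter first falls to a value $\tau'<\eta^{1/\gamma}$. At that time $|\xi|\le(\tau')^{q+1}$, and the remaining dither has $L^1$ norm $O((\tau')^2)$. The attempt therefore ends with
$$|\xi|=O(\eta^{2/\gamma}),$$
whether the remaining stages are run or omitted. The exponents have not been optimized, and no claim of practical efficiency is made. Passivity of (2.5) holds regardless of measurement errors in the supervisor.

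### 5.2 Example 1

A constant source $v$ feeds a leaky nonlinear capacitor through a resistor and a nonlinear inductor. The controller draws the current $u$:
$$\dot x_1=\iota(x_2)-Gy-u,\qquad\dot x_2=v-R\,\iota(x_2)-y,\qquad y=\vartheta(x_1).$$
Here $R,G>0$, and $\vartheta,\iota$ are smooth with derivatives bounded below by a positive constant. All these data are unknown, and there is no feedthrough.

At the equilibrium, $\iota_*=(v-y_d)/R$ and $u_*=\iota_*-Gy_d$. Assumption 1 holds with
$$H=\int_{x_{1*}}^{x_1}(\vartheta-y_d)+\int_{x_{2*}}^{x_2}(\iota-\iota_*),\qquad\rho=G(y-y_d)^2+R(\iota-\iota_*)^2.$$
The linearization is minimal and has the invertible block matrix of Remark 1, so Assumption 3 holds. Assumption 2 holds when $0<y_d<v/(1+RG)$. For every such circuit, the controller of Theorem 2 brings both charge and flux to their steady values in finite time.

### 5.3 Example 2

Consider
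$$\dot x_1=x_3(x_3-x_2)-u_1,\qquad\dot x_2=-u_2,\qquad\dot x_3=x_1(x_2-x_3),\qquad y=(x_1,x_2).$$
This plant is lossless with $H=\frac12|x|^2$. Its linearization has an uncontrollable and unobservable zero eigenvalue, so smooth state feedback cannot even stabilize it exponentially.

If $u\equiv y\equiv0$, the first equation gives $x_3=0$, so the plant is detectable. Property (O) holds because $|x_1|+|x_2|+|x_3(x_3-x_2)|$ dominates a multiple of $|x|^2$ near the origin.

For (C), put $b=x_2-x_3$. Then $\dot x_3=x_1b$, and the inputs assign $\dot x_1$ and $\dot b$. From $|x|\le\tau^6$, move $x_1$ and $b$ linearly to zero in time $\tau/2$, which leaves $x_3=O(\tau^6)$. On the second half of the interval take $x_1=\alpha\sin(2\pi t/\tau)$ and $b=\pm x_1$. This changes $x_3$ by $\pm\alpha^2\tau/4$, so some $\alpha=O(\tau^{5/2})$ cancels it. The inputs are $O(\tau^{3/2})$, and (C) follows. By Theorem 3, every motion is stopped in finite time.

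## 6 Conclusions

For smooth systems of finite type, local finite-time stabilization by output feedback requires no model. Under passivity, detectability and the power condition, a vanishing modulation of the normal-cone law of [17], placed behind an inductor, gives global finite-time regulation of the whole state. For constant disturbances, this covers nonlinear plants and singular feedthrough. Incrementally passive controllers cannot achieve the same result.

The exact rejection of time-varying disturbances at the output, obtained in [17] for linear plants, is not claimed here. It also remains open whether the supervisor can be replaced by a continuous controller of fixed dimension.
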